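\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A limit to moment approximations of peak detection power\\
in smooth isotropic Gaussian fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The power of peak detection is the probability that the number $M_u$ of local maxima above a threshold $u$ is positive. \citet{ZCS} approximate it by $\E[M_u]$, the first term of an inclusion--exclusion series in the factorial moments of $M_u$. We study how much can be gained from a fixed number of further terms, as the threshold grows or a paraboloidal signal sharpens. The noise is an infinitely differentiable isotropic Gaussian field with a spectral density. In every dimension $N\ge2$, the relative error is at least $\exp\{-(1+o(1))\kappa^2x^2/(4-2\kappa^2)\}$, however many terms are kept. Here $\kappa$ is a shape parameter of the covariance and $x$ is the threshold corrected for the height and curvature of the signal. The same limit applies to any distribution-free pair of bounds based on a fixed number of moments.

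If the covariance is also analytic with negative radial derivative, every truncation beyond a finite order has exactly this exponent, whereas for $N=1$ the exponent can be made arbitrarily large. For a Gaussian covariance and $N\ge2$, the relative error of $\E[M_u]$ is $e^{-(1/4+o(1))x^2}$, and the best that a fixed truncation achieves is $e^{-(1/2+o(1))x^2}$.
\end{abstract}

\noindent\textbf{Keywords:} Peak detection, power calculations, Gaussian random field, factorial moments, Bonferroni inequalities, large deviations.

\section{Introduction}

In brain imaging and other areas of image analysis, a signal is often declared present when a smooth map of test statistics has a sufficiently high local maximum (see, for example, \citealp{CS17}). To plan such a study one needs the power of this test. If $M_u$ is the number of local maxima above the threshold $u$ in the search domain, the power is $\P[M_u\ge1]$. This probability has no tractable formula in general, while the factorial moments of $M_u$ are given by Kac--Rice integrals.

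\citet{ZCS} therefore base their power calculations on the inequalities
\begin{equation}\label{eq:two}
\E[M_u]-\tfrac12\E[M_u(M_u-1)]\le\P[M_u\ge1]\le\E[M_u].
\end{equation}
They justify the use of $\E[M_u]$ in three scenarios: a small domain, a large threshold and a sharp signal. For a large threshold their relative error is $o(e^{-\alpha u^2})$, with an unspecified $\alpha>0$. The bounds in \eqref{eq:two} are the first two of the Bonferroni sums
\[
S_k=\sum_{i=1}^k(-1)^{i-1}\E\binom{M_u}{i},\qquad k\ge1,
\]
and $S_k$ errs only on realizations with more than $k$ peaks above $u$. One might expect each additional high peak to be exponentially less likely, so that any value of $\alpha$ could be reached by taking $k$ large.

Series of this kind have been studied mainly on the line, where they are known as Rice series \citep[Chapter 5]{AW09}. For fields, the error of the first term is well understood in the centered case. \citet{TTA} bound the exponential rate for the Euler characteristic approximation, and \citet{AW08} find the exact rate for the approximation by local maxima, for isotropic fields with decreasing covariance on convex sets. \citet{AS17} study the large deviations of holes in high excursion sets. More recent work treats close pairs of critical points \citep{MQS}, Poisson limits for high peaks \citep{BH26}, and peak intensities of non-centered fields \citep{Cheng23,GT25}. We know of no earlier result that gives the accuracy of $S_k$ for large $k$ in more than one dimension.

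In this article, we show that in dimension $N\ge2$ the improvement stops. The noise is isotropic and infinitely differentiable, with a spectral density. The large threshold scenario and the sharp paraboloidal signal are treated together, through one parameter $x\to\infty$ defined in \eqref{eq:regime}. With $\kappa$ the covariance parameter used by \citet{ZCS}, put
\begin{equation}\label{eq:gamma}
\gamma_1=\frac{\kappa^2}{2(3-\kappa^2)},\qquad \gamma_2=\frac{\kappa^2}{2(2-\kappa^2)}.
\end{equation}
Theorem \ref{thm:lower} shows that, for every fixed $k$, the relative error of $S_k$ is at least $e^{-(\gamma_2+o(1))x^2}$, and that no other distribution-free use of $k$ moments locates the power more precisely. When the covariance is also analytic with negative radial derivative, Theorem \ref{thm:exact} shows that this is the exact order of the error for all $k$ beyond a finite $k_0$. Under the same conditions, the exponent for $\E[M_u]$ itself is $\gamma_1$, which is the value found by \citet{AW08} for centered fields, and the exponents are unbounded when $N=1$.

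The cause of the limit is geometric. The most likely way for a peak to become flat in two directions is rotationally symmetric in those directions. A small perturbation turns such a peak into a ring of maxima, and a second one breaks the ring into as many peaks as we please. Most of our work goes into the converse, that all less costly configurations have a uniformly bounded number of peaks.

Section \ref{sec:setup} contains the setup and two probabilistic tools. The lower bound is proved in Section \ref{sec:lower} and the matching upper bound in Section \ref{sec:upper}. Section \ref{sec:cases} treats the first term, dimension one, small domains and the Gaussian covariance. Section \ref{sec:discussion} discusses the scope of the results.

\section{Power approximations of higher order}\label{sec:setup}

\subsection{Setup}

Let $X(s)=Z(s)+\theta(s)$, where $Z$ is a centered, unit-variance, isotropic Gaussian field on $\R^N$ with covariance $\E[Z(0)Z(s)]=r(s)=\rho(|s|^2)$. Set $\kappa=-\rho'(0)/\sqrt{\rho''(0)}$. We rescale space so that $-2\rho'(0)=1$, which does not change $\kappa$. The search domain $D$ is a fixed bounded open set containing the origin. The signal is
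\[
\theta(s)=\theta_0+\tfrac12\eta|s|^2+\zeta(s),\qquad \eta\le0,
\]
where $\zeta\in C^\infty(\R^N)$ is fixed. For $\zeta=0$ this is the paraboloid of \citet{ZCS}, with their height $\theta_0$ and shape parameter $\eta$. Unless stated otherwise, limits are taken along any sequence of parameters $(u,\theta_0,\eta)$ such that
\begin{equation}\label{eq:regime}
x=u-\theta_0-\eta\to\infty,\qquad u-\theta_0\text{ is bounded below}.
\end{equation}
This covers a large threshold with any fixed smooth signal, where $x\sim u$. It also covers a sharp paraboloid with a fixed threshold, where $x\sim|\eta|$, and all combinations of the two.

\begin{assumption}\label{as:1}
The covariance has a spectral density, $r(s)=\int e^{i\omega\cdot s}p(\omega)\,d\omega$, and all moments of $p$ are finite.
\end{assumption}

\begin{assumption}\label{as:2}
For some $c>0$ we have $\int e^{c|\omega|}p(\omega)\,d\omega<\infty$, and $\rho'(v)<0$ for all $v\ge0$.
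\end{assumption}

Assumption \ref{as:1} is in force throughout, and Assumption \ref{as:2} is used only for upper bounds. Both hold for the Gaussian covariance $\rho(v)=e^{-v/2}$ and the Cauchy covariances $\rho(v)=(1+v/(2\beta))^{-\beta}$, $\beta>0$. Under Assumption \ref{as:1}, $X$ is almost surely $C^\infty$ and has only non-degenerate critical points \citep[Proposition 6.5]{AW09}. Writing $\E_p$ for averages with respect to $p$, we have
\begin{equation}\label{eq:spectral}
\E_p[\omega_i^2]=1,\qquad \E_p[\omega_i^4]=3/\kappa^2,\qquad \E_p[\omega_i^2\omega_l^2]=1/\kappa^2\quad(i\ne l).
\end{equation}

\subsection{Bonferroni approximations}

Let $M_u$ be the number of local maxima of $X$ in $D$ with height above $u$. For an integer $M\ge1$ we have $\sum_{i=0}^k(-1)^i\binom Mi=(-1)^k\binom{M-1}{k}$. Hence $S_k$ is an upper bound on the power for odd $k$ and a lower bound for even $k$, and its relative error is
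\begin{equation}\label{eq:error}
\cE_k=\frac{|S_k-\P[M_u\ge1]|}{\P[M_u\ge1]}
=\E\left[\binom{M_u-1}{k}\,\middle|\,M_u\ge1\right]\ge\P[M_u>k\mid M_u\ge1].
\end{equation}

\subsection{Large deviations}

By passing to subsequences, we may assume in the proofs that $-\eta/x\to t\in[0,1]$, provided the exponents and truncation orders in our conclusions do not depend on $t$. Put
\[
b=1-t,\qquad q(s)=b+\tfrac12t|s|^2.
\]
Fix a closed ball $B$ containing all points within distance one of $D$. For every $m$,
\begin{equation}\label{eq:scaled}
(X-u)/x=Z/x-q+o(1)\quad\text{in }C^m(B),
\end{equation}
where the error is deterministic.

Let $\cH$ be the reproducing kernel Hilbert space of $Z$. It consists of the real functions $f(s)=\E_p[e^{i\omega\cdot s}\hat f(\omega)]$ with $\|f\|^2=\E_p|\hat f|^2<\infty$. We have $f(s)=\langle f,r(\cdot-s)\rangle$ and $|f(s)|\le\|f\|$. Every derivative of $f$ is bounded by a constant times $\|f\|$, so closed balls of $\cH$ are compact in $C^m(B)$. By the Riemann--Lebesgue lemma $f$ vanishes at infinity, so $\{f-q\ge h\}$ is compact for $h>-1$. Under Assumption \ref{as:2}, all elements of $\cH$ extend holomorphically to a common strip around $\R^N$, and weak convergence in $\cH$ implies locally uniform convergence there.

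The next lemma is standard. Part (i) follows from the Cameron--Martin formula and part (ii) from the Gaussian isoperimetric inequality \citep{Borell}. Both are applied to the symmetric set $\{\|Z\|_{C^m(B)}<\delta x\}$, which has probability at least $1/2$ for large $x$.

\begin{lemma}\label{lem:LD}
Fix $m\ge0$, $\delta>0$, $L>0$ and $f_0\in\cH$. For all large $x$,

(i) $\P[\|Z/x-f_0\|_{C^m(B)}<\delta]\ge\frac12e^{-\|f_0\|^2x^2/2}$;

(ii) $\P[\|Z/x-f\|_{C^m(B)}\ge\delta\text{ for all }\|f\|\le L]\le e^{-L^2x^2/2}$.
\end{lemma}

We say that $f\in\cH$ \emph{carries $n$ peaks} if $D$ contains $n$ compact sets with disjoint interiors, on each of which the maximum of $f-q$ is positive and exceeds its maximum over the boundary. These inequalities survive small uniform perturbations. By \eqref{eq:scaled} and Lemma \ref{lem:LD}(i), such an $f$ gives
\begin{equation}\label{eq:carry}
\P[M_u\ge n]\ge\tfrac12e^{-\|f\|^2x^2/2}\quad\text{for large }x.
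\end{equation}
The function $(b+\epsilon)r$ carries one peak for every $\epsilon>0$, while $f-q\le L-b<0$ if $\|f\|\le L<b$. Therefore
\begin{equation}\label{eq:power}
\P[M_u\ge1]=e^{-(b^2+o(1))x^2/2}.
\end{equation}

\subsection{Moments of the number of peaks}

Finiteness of all moments of the number of critical points was proved for smooth non-degenerate Gaussian fields by \citet{GS24} and \citet{AL}. We also need control of the dependence on the signal. We obtain it by combining Taylor approximation with B\'ezout's theorem, in the manner of \citet{Yomdin}.

\begin{lemma}\label{lem:moments}
For every $n\ge1$, $\E[M_u^n]\le C(1+|\eta|)^N$, where $C$ does not depend on $u$, $\theta_0$ or $\eta$.
\end{lemma}

\begin{proof}
Fix an integer $d\ge2$. Put $F=\nabla X$ and $\Lambda=1+\|F\|_{C^{d+1}(B)}$. Let $\sigma$ be the minimum of $1$ and the least singular values of $\nabla F$ at the zeros of $F$ in $D$. The vector $F(s)$ has a bounded density and is independent of $\nabla F(s)$. Also $|\det\nabla F|\le v\|\nabla F\|^{N-1}$ when the least singular value is below $v$. The Kac--Rice formula thus gives $\P[\sigma<v]\le Cv(1+|\eta|)^{N-1}$ for $0<v\le1$. Since $\E\Lambda\le C(1+|\eta|)$, the Cauchy--Schwarz inequality yields
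\begin{equation}\label{eq:condition}
\E[(\Lambda/\sigma)^{1/4}]\le C(1+|\eta|)^N.
\end{equation}

Put $\delta=c\sigma/\Lambda$ and $\ell=\delta^{2/d}\ge\delta$, with $c=c(N,d)$ small. Within distance $\delta$ of a zero $s_i\in D$ we have $\|\nabla F-\nabla F(s_i)\|\le\sigma/4$, so $F$ is injective there. The closed balls $B_i$ of radius $\delta/3$ about the zeros are therefore disjoint.

Consider a cube of side $\ell$ that meets $D$, and let $T$ be the Taylor polynomial of $F$ of degree $d$ at its center. Within distance $\ell$ of the cube, $T-F$ and its derivative are bounded by $C\Lambda\ell^d=Cc\sigma\delta\le\sigma\delta/12$. For each $s_i$ in the cube, the map $s\mapsto s-\nabla F(s_i)^{-1}T(s)$ is $\frac13$-Lipschitz on $B_i$ and moves $s_i$ by at most $\delta/12$. Hence $T$ has a non-degenerate zero in $B_i$. By B\'ezout's theorem, the cube contains at most $d^N$ of the points $s_i$. Covering $D$ by such cubes gives $M_u\le C(\Lambda/\sigma)^{2N/d}$. Now take $d=8Nn$ and use \eqref{eq:condition}.
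\end{proof}

\section{Lower bound}\label{sec:lower}

\subsection{Flat peaks}

Let $j\in\{1,2\}$ with $j\le N$. For a $j$-dimensional subspace $V$, let $\Delta_V$ be the trace of the Hessian over $V$, and let $Y$ be the squared length of the projection of $\omega$ on $V$. By \eqref{eq:spectral}, $Y$ has mean $j$ and variance $j(j+2-j\kappa^2)/\kappa^2$ under $p$. This variance is positive because $p$ is a density. Define
\[
c_j=\frac{\kappa^2}{j+2-j\kappa^2},\qquad a_j=b+jc_j,\qquad J_j=b^2+jc_j=b^2+2\gamma_j,
\]
and
\[
w_V=\Delta_Vr+jr,\qquad f_V=br+c_jw_V,\qquad g_V=f_V-q.
\]
Since $\hat w_V=j-Y$, we have $\langle w_V,r\rangle=0$ and $\|w_V\|^2=j/c_j$. Thus $\|f_V\|^2=J_j$. The next lemma shows that $f_V$ is the least costly way to reach the threshold with no curvature along $V$.

\begin{lemma}\label{lem:flat}
(i) Let $f\in\cH$ and $g=f-q$. For all $s\in\R^N$ and all $j$-dimensional $V$,
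\begin{equation}\label{eq:key}
a_jg(s)+c_j\Delta_Vg(s)\le\|f\|\sqrt{J_j}-J_j.
\end{equation}
If $\|f\|^2\le J_j$ and the left side is non-negative, then $f=f_V(\cdot-s)$ and $g=g_V(\cdot-s)$.

(ii) There are $A_1,A_2>0$ such that, for $(y,z)\in V\times V^\perp$ near the origin,
\begin{equation}\label{eq:expansion}
g_V(y,z)=-A_1|y|^4-A_2|z|^2+O(|y|^6+|y|^2|z|^2+|z|^4).
\end{equation}
The origin is an isolated critical point of $g_V$.
\end{lemma}

\begin{proof}
The reproducing property gives $\langle f,f_V(\cdot-s)\rangle=a_jf(s)+c_j\Delta_Vf(s)$. Since $b+t=1$, we also have $a_jq(s)+c_j\Delta_Vq(s)=J_j+a_jt|s|^2/2$. So the left side of \eqref{eq:key} equals
\[
\langle f,f_V(\cdot-s)\rangle-J_j-a_jt|s|^2/2.
\]
The Cauchy--Schwarz inequality gives \eqref{eq:key}. If $\|f\|^2\le J_j$ and this quantity is non-negative, then $f=f_V(\cdot-s)$ and $ts=0$. This proves (i).

The function $g_V$ is invariant under orthogonal maps of $y$ and of $z$ separately. We have $g_V(0)=0$, and the identity above gives $\Delta_Vg_V(0)=0$. For a unit vector $e\perp V$, \eqref{eq:spectral} gives
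\[
\partial_e^2g_V(0)=-1+jc_j(\kappa^{-2}-1)=-\frac{2}{j+2-j\kappa^2}<0.
\]
Finally $\hat f_V=a_j-c_jY$ and $\E_p[Y\hat f_V]=-\Delta_Vf_V(0)=-jt$. Therefore
\[
c_j\Delta_V^2g_V(0)=\E_p[c_jY^2\hat f_V]=\E_p[Y(a_j-\hat f_V)\hat f_V]=-ja_jt-\E_p[Y\hat f_V^2]<0.
\]
Taylor's theorem now gives \eqref{eq:expansion}. It also gives $\frac12y\cdot\nabla_yg_V+z\cdot\nabla_zg_V=-2A_1|y|^4-2A_2|z|^2$ up to a remainder of the same order. Hence there is no other critical point near the origin.
\end{proof}

\subsection{Rings of peaks}

\begin{lemma}\label{lem:ring}
If $\dim V=1$, then $f_V$ is a limit in $\cH$ of functions carrying two peaks. If $\dim V=2$, then for every $n\ge2$ it is a limit of functions carrying $n$ peaks.
\end{lemma}

\begin{proof}
Take a closed ball $U\subset D$ about the origin, so small that $g_V<0$ on $U\setminus\{0\}$ and $g_V(0,z)\le-A_2|z|^2/2$ in $U$. Since $w_V(0)=0$ and $\Delta_Vw_V(0)=\|w_V\|^2$,
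\[
w_V(y,z)=|y|^2/(2c_j)+O(|y|^4+|z|^2).
\]
For small $\epsilon_1>0$, the function $g_1=g_V+\epsilon_1w_V$ is therefore negative on $\partial U$ and non-positive on $U\cap V^\perp$, while $h=\max_Ug_1>0$. If $\dim V=1$, then $g_1$ is even in $y$, and the two halves of $U$ are the required sets.

If $\dim V=2$, then $g_1$ attains the value $h$ on a whole circle around $V^\perp$. With $\varphi$ the polar angle of $y$, consider
\[
\chi=\operatorname{Re}(\partial_{y_1}+i\partial_{y_2})^nr=2^n\rho^{(n)}(|s|^2)\,|y|^n\cos n\varphi\ \in\cH.
\]
The number $\rho^{(n)}(0)$ is a non-zero multiple of $\E_p[\omega_1^{2n}]$. Having chosen $U$ small enough, and changing the sign of $\chi$ if necessary, we may assume that $\chi$ has the sign of $\cos n\varphi$ on $U\setminus V^\perp$. The set $U\cap\{\chi\ge0\}$ then consists of $n$ wedges. For small $\epsilon_2>0$, the maximum of $g_1+\epsilon_2\chi$ on each wedge exceeds $h$. On the flat sides of the wedge this function is at most $h$, and on $\partial U$ it is negative. So $f_V+\epsilon_1w_V+\epsilon_2\chi$ carries $n$ peaks.
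\end{proof}

\begin{thm}\label{thm:lower}
Let $N\ge2$ and let Assumption \ref{as:1} hold. Fix $k\ge1$. In the limit \eqref{eq:regime}:

(i) $\cE_k\ge\P[M_u>k\mid M_u\ge1]\ge e^{-(\gamma_2+o(1))x^2}$.

(ii) For every $\gamma>\gamma_2$ and all large $x$, there is a random variable $M'$ with values in $\{0,1,2,\dots\}$ such that $\E[(M')^i]=\E[M_u^i]$ for $1\le i\le k$ and
\[
\P[M'\ge1]\le(1-e^{-\gamma x^2})\,\P[M_u\ge1].
\]
\end{thm}

\begin{proof}
Part (i) follows from \eqref{eq:error}, \eqref{eq:carry}, \eqref{eq:power} and Lemma \ref{lem:ring}, since $J_2-b^2=2\gamma_2$.

For (ii), fix $\epsilon>0$. Given $n$, take $f$ carrying $n$ peaks with $\|f\|^2<J_2+\epsilon$. Finitely many of the functions $\partial_ir(\cdot-s)$ have gradients that span $\R^N$ at every point of $B$. By Sard's theorem, after adding a small linear combination of them we may assume that all critical points of $f-q$ in $B$ are non-degenerate. Let $n'$ be their number. Any function close to $f-q$ in $C^2(B)$ has at most $n'$ critical points in $D$, so Lemma \ref{lem:LD}(i) gives
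\[
\P[n\le M_u\le n']\ge\tfrac12e^{-(J_2+\epsilon)x^2/2}.
\]
Apply this $k+1$ times, each time with $n$ larger than the previous $n'$. We obtain a constant $K$ and, for each large $x$, integers $1\le n_1<\dots<n_{k+1}\le K$ such that
\[
\P[M_u=n_i]\ge\pi_x:=(2K)^{-1}e^{-(J_2+\epsilon)x^2/2}.
\]
Lagrange interpolation provides weights $\lambda_i$, with $|\lambda_i|\le K^k$, such that $P(0)=\sum_i\lambda_iP(n_i)$ for every polynomial $P$ of degree at most $k$. Add the signed measure $\pi_xK^{-k}(\delta_0-\sum_i\lambda_i\delta_{n_i})$ to the law of $M_u$. The result is a probability law with the same first $k$ moments, and its mass at zero is larger by $\pi_xK^{-k}$. For $\epsilon<2(\gamma-\gamma_2)$, the claim follows from \eqref{eq:power}.
\end{proof}

To interpret (ii), consider any rule that turns the first $k$ moments of a count $M$ into an interval guaranteed to contain $\P[M\ge1]$. The rule returns the same interval for $M_u$ and $M'$. The length of that interval is therefore at least $e^{-(\gamma_2+o(1))x^2}$ times the power.

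\section{Matching upper bound}\label{sec:upper}

In this section both assumptions hold. We show that the number of peaks above the threshold is uniformly bounded over $\|f\|^2<J_2$. There are two ways in which this could fail: peaks could accumulate along a curve of maxima, or at a flat peak. We exclude them in turn.

\subsection{Shrinking a cycle}

For a non-empty compact set $K\subset\R^N$, let $\psi_K$ be the unique element of least norm in $\{f\in\cH:f\ge q\text{ on }K\}$. Its dual description below is the one used for constant $q$ by \citet{AMS} and \citet{AS17}.

\begin{lemma}\label{lem:dual}
There is a finite measure $\mu\ge0$ on $K$ such that $\psi_K=r*\mu$ and $\|\psi_K\|^2=\int q\,d\mu$. Moreover, $\|\psi_{\lambda K}\|\le\|\psi_K\|$ for $0\le\lambda\le1$.
\end{lemma}

\begin{proof}
Since $\rho$ decreases strictly to zero, $r$ is positive, and a large multiple of $r$ exceeds $q$ on $K$. The Lagrange multiplier theorem for convex problems \citep[Section 8.3]{Luenberger} thus applies. It gives $\mu\ge0$ such that $\psi_K$ minimizes $\frac12\|f\|^2-\int(f-q)\,d\mu$ over $\cH$ and $\int(\psi_K-q)\,d\mu=0$. This is the first claim.

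For $0<\lambda\le1$, let $\nu$ be the measure associated with $\lambda K$ and let $\tilde\nu$ be its image under $s\mapsto s/\lambda$. We have $\|r*\nu\|^2=\iint r(s-s')\,d\nu\,d\nu$, so $\|r*\tilde\nu\|\le\|r*\nu\|$ because $\rho$ is decreasing. Since $q$ is non-decreasing along rays,
\[
\|\psi_{\lambda K}\|^2=\int q\,d\nu\le\int q\,d\tilde\nu\le\langle\psi_K,r*\tilde\nu\rangle\le\|\psi_K\|\,\|\psi_{\lambda K}\|.
\]
For $\lambda=0$ we have $\psi_{\{0\}}=br$, and $b\le\|\psi_K\|$ because $q\ge b$.
\end{proof}

A \emph{cycle} will mean a continuous map $\Gamma$ from the sphere $S^{j-1}$ to $\R^N$, that is, a pair of points if $j=1$ and a loop if $j=2$. It \emph{bounds} in an open set containing it if its class in the reduced homology group $\tilde H_{j-1}$ of that set is zero.

\begin{lemma}\label{lem:cycle}
Let $j\in\{1,2\}$, $j\le N$, $\|f\|^2<J_j$ and $g=f-q$. If $g\ge h\ge0$ on a cycle $\Gamma$, then $\Gamma$ bounds in $\{g>h'\}$ for every $h'<h$.
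\end{lemma}

\begin{proof}
Put $L=\|f\|$ and choose $0<\delta<1/4$ with $3a_j\delta<J_j-L\sqrt{J_j}$. Let $\|\tilde f\|\le L$ and $\tilde g=\tilde f-q$. By \eqref{eq:key}, on the compact set $\{\tilde g\ge-3\delta\}$ the Hessian of $\tilde g$ has at most $j-1$ non-negative eigenvalues. We claim that
\begin{equation}\label{eq:inject}
\tilde H_{j-1}(\{\tilde g>h_2\})\to\tilde H_{j-1}(\{\tilde g>h_1\})\quad\text{is injective for }-2\delta\le h_1<h_2.
\end{equation}
For a Morse function with this Hessian property, lowering the level from one regular value to another attaches cells of dimension at most $j-1$ to the superlevel set \citep[Section 3]{Milnor}. Such cells cannot kill a class of degree $j-1$. In general, a cycle in $\{\tilde g>h_2\}$ and a chain that it bounds in $\{\tilde g>h_1\}$ have compact supports. We may therefore replace $\tilde g$ by a $C^2$-close Morse function and $h_1,h_2$ by slightly larger regular values. This proves \eqref{eq:inject}.

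For $\lambda\in[0,1]$, call $\tilde f$ admissible if $\|\tilde f\|\le L$ and $\tilde g>-\delta$ on $\lambda\Gamma$. The admissible functions form a convex set, which is non-empty by Lemma \ref{lem:dual}. Consider the statement
\begin{equation}\label{eq:bounds}
\lambda\Gamma\text{ bounds in }\{\tilde g>-\delta\}.
\end{equation}
If $\tilde f_1,\tilde f_2$ are admissible and $\|\tilde f_1-\tilde f_2\|\le\delta$, then $\{\tilde g_1>-\delta\}\subset\{\tilde g_2>-2\delta\}$. By \eqref{eq:inject}, statement \eqref{eq:bounds} for $\tilde f_1$ implies it for $\tilde f_2$. By convexity, its truth depends only on $\lambda$.

A function admissible for $\lambda$ is also admissible for all nearby $\lambda'$, and then $\lambda\Gamma$ and $\lambda'\Gamma$ are homotopic in $\{\tilde g>-\delta\}$. So the truth of \eqref{eq:bounds} is locally constant in $\lambda$. It holds at $\lambda=0$, where the cycle is constant, and hence at $\lambda=1$. Thus $\Gamma$ bounds in $\{g>-\delta\}$. This settles the case $h'\le-\delta$, and \eqref{eq:inject} settles the rest.
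\end{proof}

\subsection{Absence of ridges}

We first recall some facts about critical points of analytic functions \citep[Section 5]{AGV}. If a critical point of $g$ is isolated among the complex critical points, its \emph{multiplicity} is that of the zero of the holomorphic map $\nabla g$. By Rouch\'e's theorem in several variables, the total multiplicity in a small complex ball around it is preserved under uniformly small holomorphic perturbations.

Suppose that $\nabla_z^2g\prec0$ at a critical point, in orthogonal coordinates $s=(y,z)$. In a small box, $g(y,\cdot)$ has a unique critical point $z(y)$, which is a strict maximum. We call $G(y)=g(y,z(y))$ the \emph{reduced function}. If there is no variable $z$, then $G=g$. The critical points of $g$ and $G$ correspond, with the same multiplicities. By the implicit function theorem, $G$ depends continuously on $g$, both in the holomorphic sense and in $C^m$ for $m\ge2$.

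Call a critical point of $g=f-q$ \emph{high} if $g\ge0$ there. Call it \emph{tame} if it is isolated and its Hessian has at least $N-1$ negative eigenvalues. At a tame point we may take $y$ to be scalar. The multiplicity is then the order of the zero of $G'$, which is finite by analyticity. Finally, call $s$ a \emph{flat peak} if $g=g_V(\cdot-s)$ for a plane $V$.

\begin{lemma}\label{lem:ridge}
Let $N\ge2$ and $\|f\|^2\le J_2$. Every high critical point of $g=f-q$ is tame or is a flat peak. If $\|f\|^2<J_2$, all of them are tame.
\end{lemma}

\begin{proof}
If the Hessian at a high critical point has two non-negative eigenvalues, Lemma \ref{lem:flat} shows that $\|f\|^2=J_2$ and that the point is a flat peak, which is isolated. It remains to show that the other high critical points are isolated.

Suppose that, for some $h\ge0$, the compact set $\Sigma$ of non-isolated critical points with value $h$ is not empty. At each point of $\Sigma$ there is a reduced function of one variable, and it is constant by analyticity. Near that point, $g\le h$ with equality exactly on an analytic arc, and $\Sigma$ coincides with this arc. So $\Sigma$ is a compact one-dimensional manifold. Let $\Gamma$ be one of its circles. It has a closed tubular neighborhood $T$ with $g<h$ on $T\setminus\Gamma$.

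We claim that $f\ne\psi_\Gamma$. Otherwise $f=r*\mu$ for a measure $\mu\ge0$ on $\Gamma$, and $\mu\ne0$ because $q>0$ away from the origin. Since $\nabla g=0$ on $\Gamma$, symmetrization gives
\[
0=\int s\cdot\nabla g(s)\,d\mu(s)=\iint\rho'(|s-s'|^2)\,|s-s'|^2\,d\mu(s)\,d\mu(s')-t\int|s|^2\,d\mu(s).
\]
As $\rho'<0$, the measure $\mu$ is concentrated at one point $s_1\in\Gamma$, and $ts_1=0$. Then $g$ is a strictly decreasing function of $|s-s_1|$, and cannot be constant on $\Gamma$. This proves the claim.

Since $f\ge q$ on $\Gamma$, the claim gives $\|\psi_\Gamma\|<\|f\|$. For $0<\epsilon<1$, the function $f_\epsilon=(1-\epsilon)f+\epsilon\psi_\Gamma$ therefore has $\|f_\epsilon\|^2<J_2$, and $g_\epsilon=f_\epsilon-q$ is at least $(1-\epsilon)h$ on $\Gamma$. For small $\epsilon$ we can choose $h'$ with $\max_{\partial T}g_\epsilon<h'<(1-\epsilon)h$. The component of $\{g_\epsilon>h'\}$ containing $\Gamma$ then lies in $T$, which retracts onto $\Gamma$. So $\Gamma$ does not bound in $\{g_\epsilon>h'\}$, contrary to Lemma \ref{lem:cycle}.
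\end{proof}

\subsection{Perturbations of a flat peak}

By Lemma \ref{lem:ring}, every neighborhood of $f_V$ contains functions with arbitrarily many peaks. The next lemma shows that the number of peaks nevertheless stays bounded when $f_V$ is approached from inside the ball $\|f\|^2<J_2$. This is why the limiting exponent is reached at a finite order.

\begin{lemma}\label{lem:uniform}
Let $N\ge2$. There is an integer $k_0=k_0(\rho,N,D)$ such that, for all $t\in[0,1]$ and all $f$ with $\|f\|^2<J_2$, the high critical points of $f-q$ in $\overline D$ have total multiplicity at most $k_0$.
\end{lemma}

\begin{proof}
Suppose that the total multiplicity tends to infinity along a sequence $(t_n,f_n)$, and let $g_n$ be the corresponding functions $f_n-q$. We pass to subsequences freely. We may assume that $t_n\to t$ and that $f_n\to f$ weakly, so that $\|f\|^2\le J_2$ for the limiting $t$. Then $g_n\to g=f-q$ locally uniformly in a complex strip.

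By Lemma \ref{lem:ridge}, $g$ has finitely many high critical points. The high critical points of $g_n$ in $\overline D$ accumulate only at these. Near the tame ones, the total multiplicity stays bounded by Rouch\'e's theorem. Hence $g_n$ has high critical points, of total multiplicity tending to infinity, that converge to a flat peak of $g$. After a translation, $g=g_V$. Note that, by \eqref{eq:key},
\begin{equation}\label{eq:strict}
a_2g_n+c_2\Delta_Wg_n<0\quad\text{everywhere, for every plane }W,
\end{equation}
where $a_2$ depends on $t_n$ and lies in $[2c_2,1+2c_2]$.

\emph{Rescaling.} Eliminate $z\in V^\perp$. We obtain maps $z_n(y)\to0$ and reduced functions
\[
G_n(y)\to g_V(y,0)=-A_1|y|^4+O(|y|^6),\qquad y\in\R^2.
\]
The gradient of the Laplacian of the limit is $-32A_1y+O(|y|^3)$, which has a non-degenerate zero at the origin. After translating $y$ by $o(1)$, we may thus assume that $\nabla\Delta G_n(0)=0$. Put
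\[
R_n=\max_{1\le i\le3}|\nabla^iG_n(0)|^{1/(4-i)}\to0.
\]
For real $y$ in a fixed small disc and for large $n$, Taylor's theorem gives
\[
|\nabla G_n(y)|\ge2A_1|y|^3-C(R_n^3+R_n^2|y|+R_n|y|^2).
\]
So all critical points in that disc satisfy $|y|\le C'R_n$. We have $R_n>0$: otherwise the only such critical point would be $y=0$, with $\nabla^2G_n(0)=0$, whereas the high critical points of $g_n$ are tame. Along a subsequence,
\[
P_n(y)=R_n^{-4}\{G_n(R_ny)-G_n(0)\}\to P(y)
\]
locally uniformly on $\mathbb C^2$. The limit is a real quartic polynomial with leading form $-A_1(y_1^2+y_2^2)^2$. It satisfies $\nabla\Delta P(0)=0$, and by the choice of $R_n$ its terms of degrees one to three do not all vanish.

\emph{The limit is a ring.} If every real critical point of $P$ were isolated in $\mathbb C^2$, Rouch\'e's theorem would bound the total multiplicity of the real critical points of $P_n$ in $|y|\le C'$. So some real point $y_*$ lies on an irreducible complex curve $\{Q=0\}$ of critical points of $P$. On this curve, $P-P(y_*)$ vanishes together with its gradient. Hence $Q^2$ divides the real polynomial $P-P(y_*)$.

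Comparing leading forms, we see that up to a constant the leading form of $Q$ is $y_1\pm iy_2$ or $y_1^2+y_2^2$. In the first case the square of the conjugate polynomial is also a factor. In either case $P-P(y_*)=-A_1F^2$, where $F$ is a quadratic with leading form $y_1^2+y_2^2$. Since $F^2$ and the leading form of $F$ are real, $F$ is real. Thus $F=|y-y_0|^2-\varrho$. The condition $\nabla\Delta P(0)=0$ gives $y_0=0$, and then $\varrho=|y_*|^2\ge0$. Finally $\varrho\ne0$, because $P$ has a non-zero term of degree one, two or three. Therefore
\[
\nabla^2P(0)=4A_1\varrho I_2\succ0.
\]

\emph{A ring costs more than $J_2$.} Let $s_n=(0,z_n(0))$ and let $W_n$ be the tangent plane to the graph of $z_n$ at $s_n$. Since $\nabla_zg_n=0$ on this graph, $\nabla^2G_n(0)$ is the pullback of $\nabla^2g_n(s_n)$ under $v\mapsto(v,\nabla z_n(0)v)$. As $\nabla z_n(0)\to0$,
\[
\Delta_{W_n}g_n(s_n)=(8A_1\varrho+o(1))R_n^2.
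\]
On the other hand, $G_n\ge0$ at some point with $|y|\le C'R_n$, and $P_n$ is bounded on $|y|\le C'$. Hence $g_n(s_n)=G_n(0)\ge-CR_n^4$. For large $n$, these two estimates contradict \eqref{eq:strict}.
\end{proof}

\subsection{Exact exponent}

It remains to convert a bound on multiplicities into a bound on the error.

\begin{lemma}\label{lem:transfer}
Let $N\ge1$, $L>0$ and $k\ge1$. Suppose that, whenever $\|f\|\le L$, the high critical points of $f-q$ in $\overline D$ are tame and have total multiplicity at most $k$. Then
\[
\cE_k\le e^{-(L^2-b^2+o(1))x^2/2}.
\]
\end{lemma}

\begin{proof}
Fix $f$ with $\|f\|\le L$ and put $g=f-q$. Around a high critical point of multiplicity $m$, choose a small box on whose closure the reduced function satisfies $G^{(m+1)}\ne0$. This persists under small perturbations in $C^{k+2}(B)$. By Rolle's theorem, a perturbed function has at most $m$ critical points in the box. At every point of $\overline D$ outside the boxes we have $\nabla g\ne0$ or $g<0$, and this also persists. So all functions in a $C^{k+2}(B)$-neighborhood of $g$ have at most $k$ critical points in $D$ with positive value.

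The ball $\|f\|\le L$ is compact in $C^{k+2}(B)$, so the neighborhoods may be taken of a common radius. By \eqref{eq:scaled} and Lemma \ref{lem:LD}(ii), $\P[M_u>k]\le e^{-L^2x^2/2}$ for large $x$. For every $n>1$, H\"older's inequality gives
\[
\cE_k\,\P[M_u\ge1]\le\E[M_u^{kn}]^{1/n}\,\P[M_u>k]^{1-1/n}.
\]
Since $|\eta|=O(x)$, Lemma \ref{lem:moments} shows that the first factor on the right grows at most polynomially. Use \eqref{eq:power}, let $x\to\infty$, and then let $n\to\infty$.
\end{proof}

\begin{thm}\label{thm:exact}
Let $N\ge2$ and let Assumptions \ref{as:1} and \ref{as:2} hold. There is an integer $k_0=k_0(\rho,N,D)$ such that, for every fixed $k\ge k_0$, in the limit \eqref{eq:regime},
\[
\lim\frac{\log\cE_k}{x^2}=\lim\frac{\log\P[M_u>k\mid M_u\ge1]}{x^2}=-\frac{\kappa^2}{2(2-\kappa^2)}.
\]
\end{thm}

\begin{proof}
Take $k_0$ from Lemma \ref{lem:uniform}; it does not depend on $t$. By Lemmas \ref{lem:ridge} and \ref{lem:uniform}, Lemma \ref{lem:transfer} applies for every $k\ge k_0$ and every $L<\sqrt{J_2}$. Letting $L^2\uparrow b^2+2\gamma_2$ gives $\cE_k\le e^{-(\gamma_2+o(1))x^2}$. Theorem \ref{thm:lower}(i) completes the proof.
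\end{proof}

For $k\ge k_0$, the interval between $S_k$ and $S_{k+1}$ has relative length $\cE_k+\cE_{k+1}=e^{-(\gamma_2+o(1))x^2}$. By Theorem \ref{thm:lower}(ii), its exponent is optimal among distribution-free intervals based on any fixed number of moments.

\section{Comparisons and an example}\label{sec:cases}

\subsection{The first term}

The same lemmas identify the best constant $\alpha$ in the large threshold theorem of \citet{ZCS} for our class of noise, and give the rate in their sharp signal theorem for paraboloids.

\begin{prop}\label{prop:first}
Let $N\ge1$ and let Assumptions \ref{as:1} and \ref{as:2} hold. In the limit \eqref{eq:regime}, $\cE_1=e^{-(\gamma_1+o(1))x^2}$.
\end{prop}

\begin{proof}
The lower bound follows from Lemma \ref{lem:ring} with $\dim V=1$, as in Theorem \ref{thm:lower}(i). Now let $\|f\|^2<J_1$. By \eqref{eq:key}, every high critical point of $g=f-q$ is a non-degenerate maximum. Suppose there are two, and let $h$ be the smaller of their values. For $h'$ slightly below $h$, the component of $\{g>h'\}$ around the maximum with value $h$ does not contain the other one. This contradicts Lemma \ref{lem:cycle} with $j=1$. So Lemma \ref{lem:transfer} applies with $k=1$ and any $L<\sqrt{J_1}$.
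\end{proof}

\subsection{Dimension one and small domain}

There is no comparable limit on the line, nor in the small domain scenario.

\begin{prop}\label{prop:nolimit}
(i) Let $N=1$ and let Assumptions \ref{as:1} and \ref{as:2} hold. For every $\gamma>0$ there is a $k$ such that $\cE_k=O(e^{-\gamma x^2})$ in the limit \eqref{eq:regime}.

(ii) Let $N\ge1$ and let Assumption \ref{as:1} hold. Fix $u$ and $\theta$, and count peaks in the cube $(-\epsilon/2,\epsilon/2)^N$. For every $\beta>0$ there is a $k$ such that $\cE_k=O(\epsilon^\beta)$ as $\epsilon\to0$.
\end{prop}

\begin{proof}
For (i), take $L^2>1+2\gamma$. Since $f$ vanishes at infinity, the analytic function $f-q$ is either non-constant or identically $-1$. So all its high critical points are tame. By weak compactness and Rouch\'e's theorem, their total multiplicity in $\overline D$ is bounded uniformly over $\|f\|\le L$ and $t\in[0,1]$. Now apply Lemma \ref{lem:transfer}.

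For (ii), use the notation in the proof of Lemma \ref{lem:moments}, with $D$ a fixed set containing the cube, and take $k=d^N$. The event $M_u>k$ forces $\ell<\epsilon$. By \eqref{eq:condition} and Markov's inequality, it has probability $O(\epsilon^{d/8})$. Lemma \ref{lem:moments} and the Cauchy--Schwarz inequality give $|S_k-\P[M_u\ge1]|=O(\epsilon^{d/16})$. The Kac--Rice density of peaks above $u$ is continuous and positive, so $\P[M_u\ge1]\ge(\E M_u)^2/\E[M_u^2]\ge c\epsilon^{2N}$. It suffices to take $d\ge16(\beta+2N)$.
\end{proof}

\subsection{Gaussian covariance}

White noise smoothed by a Gaussian kernel has, after rescaling, $\rho(v)=e^{-v/2}$ and $\kappa=1$. For a fixed signal and $N\ge2$, our results give
\[
\cE_1=e^{-(1/4+o(1))u^2},\qquad \cE_k=e^{-(1/2+o(1))u^2}\quad(k\ge k_0).
\]
On the logarithmic scale, further terms can square the relative error of $\E[M_u]$ and can do no more. The next example, three peaks along a curved ridge, shows that the lower bound in \eqref{eq:two} does not yet achieve this.

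\begin{prop}\label{prop:gauss}
Let $N\ge2$ and $\rho(v)=e^{-v/2}$. For a fixed smooth signal, $\cE_2\ge e^{-(13/32+o(1))u^2}$ as $u\to\infty$. In particular, $k_0\ge3$.
\end{prop}

\begin{proof}
Here $q=1$, and the functions $e^{-|s|^2/2}s^\alpha/\sqrt{\alpha!}$, indexed by multi-indices $\alpha$, are orthonormal in $\cH$. Let $f_\epsilon=e^{-|s|^2/2}F_\epsilon$, where
\[
F_\epsilon=1+\frac{s_1^2}{2}+\frac{s_2^2}{8}+\frac{3s_1^2s_2}{4\sqrt6}+\frac{s_1^4}{16}
+\frac{2\epsilon^2s_1^4-\epsilon^4s_1^2+\epsilon^6}{16}.
\]
As $\epsilon\to0$, $\|f_\epsilon\|^2\to1+\frac12+\frac1{32}+\frac3{16}+\frac3{32}=\frac{29}{16}$. Substitute $s_1=\epsilon\xi_1$, $s_2=s_1^2/\sqrt6+\epsilon^3\xi_2$, and $s_i=\epsilon^3\xi_i$ for $i>2$. For bounded $\xi$,
\[
e^{|s|^2/2}-F_0=\frac38\Big(s_2-\frac{s_1^2}{\sqrt6}\Big)^2+\frac{s_1^2s_2^2}{4}+\frac{s_1^6}{48}+\frac12\sum_{i>2}s_i^2+O(\epsilon^8).
\]
Hence, locally uniformly in $\xi$,
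\[
\epsilon^{-6}(f_\epsilon-1)\to\frac{1-\xi_1^2(\xi_1^2-1)^2}{16}-\frac38\xi_2^2-\frac12\sum_{i>2}\xi_i^2.
\]
The limit has three strict local maxima with positive values, at $\xi_1=0,\pm1$. So $f_\epsilon$ carries three peaks for small $\epsilon$. The result follows from \eqref{eq:error}, \eqref{eq:carry} and \eqref{eq:power}, because $\frac12(\frac{29}{16}-1)=\frac{13}{32}$.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{The two exponents}

The explicit planar formula of \citet{ZCS} contains the standard normal density evaluated at $\kappa\tilde x/\sqrt{3-\kappa^2}$ and at $\kappa\tilde x/\sqrt{2-\kappa^2}$, where $\tilde x$ is a shifted height. These terms have the exponents $\gamma_1$ and $\gamma_2$ of \eqref{eq:gamma}. Under our two assumptions, in every dimension $N\ge2$, the first measures the error of their approximation and the second measures the least error attainable by extending it to any fixed order. The threshold, height and curvature enter both rates only through $u-\theta_0-\eta$.

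\subsection{Scope of the results}

Our estimates are on the logarithmic scale and are for fixed $k$. They allow further terms to reduce the error by subexponential factors, and they do not address truncations whose order grows with $x$. Theorem \ref{thm:lower}(ii) concerns methods that use only moments of $M_u$. Methods that use other information about the field are not subject to it.

The integer $k_0$ comes from a compactness argument and is not explicit. For the Gaussian covariance we know only that $3\le k_0<\infty$, and we do not know whether the exponent $13/32$ in Proposition \ref{prop:gauss} is exact. Rotational symmetry is what makes the ring no more costly than a flat peak. The corresponding limit for anisotropic noise, or for sharp signals without rotational symmetry, is not determined here.

\end{document}
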